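\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\done}{\hspace*{\fill}$\bigtriangledown$\medskip}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}

\begin{document}
\title{A Product-Form Steady State for Collision-Free Traffic of
Non-Communicating Agents in the Open Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study $N$ disc-shaped double integrators that follow private, never-ending routes in the obstacle-free plane. They exchange no messages, but each measures all positions and velocities exactly. We construct a continuous predictor-corrector controller, with no priorities and no preferred passing side, whose steady state is known in closed form. Suppose the routes are independent and stationary, with bounded speed, acceleration and spatial density, and that the agents and their estimators start in a consistent state. Then there are no collisions, and gridlock has probability zero. In steady state each agent advances, on average, at no less than $1-e\phi/2$ times its free rate, where $\phi$ bounds the area fraction. This holds for every $N$. No actuator limit is imposed, but below a small density threshold the detours have exponential tails and the accelerations have bounded moments of all orders, uniformly in $N$. If one agent does not cooperate, collisions are still avoided, although progress is no longer guaranteed.
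\end{abstract}

\section{Introduction}
\noindent
This paper concerns a crowd of vehicles or robots that share an open area indefinitely. Each has its own errands, unknown to the others, and can only watch what its neighbors do. Collisions can be prevented by stopping, so the harder question is whether the crowd keeps moving. The ``freezing robot'' problem \cite{trautman} is especially severe here. Over an unlimited time even rare encounters occur, and a single permanent gridlock may trap everyone who arrives later. A useful guarantee should hold for all time and depend on the density of the crowd, not on its size.

Santillo and Jankovic \cite{sj} introduced the Predictor-Corrector for Collision Avoidance (PCCA). Each host solves a copy of the centralized barrier-function program of \cite{wang}, applies its own part, and feeds back the difference between the observed and computed actions of the others. For two agents they proved safety up to an error of the order of the sampling time, even if one agent does not cooperate. Their controller has no rule for resolving conflicts. Its liveness was later supported by five-agent simulations \cite{js} and by the instability of two-agent gridlocks \cite{jsw}. Example~\ref{ex:pcca} below shows that PCCA can have a stable gridlock with four agents.

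Much of the work on liveness concerns a single transfer to fixed goals. Deadlocks of barrier-function controllers are analyzed in \cite{grover}. Convergence can be obtained with navigation functions \cite{dimarogonas,loizou} or centralized hybrid control \cite{arslan}. The growth of transfer time with $N$, when the algorithm chooses the routes and there is no communication, is studied in \cite{sharma}. Closer to our setting, \cite{sinhmar} destabilizes deadlocks by continuous speed modulation, with partial observations and limited actuation, and \cite{liu} studies how noise reduces jams in crowds. We know of no earlier collision avoidance controller in the plane with an exact many-agent steady state, or with long-run bounds on delay, detour and effort along private routes that are uniform in $N$.

We obtain such a controller by applying the idea of \cite{sj} to positions. Each host tracks a virtual point, or \emph{ghost}, for every agent. From the ghosts it computes offsets that separate all the discs, and it applies its own. The difference between observed and computed positions drives the ghosts. Ghosts that come close slow down, at rates given by a ratio of determinants. With exact measurements, no obstacles or actuator limits, and a consistent start, the controller has these properties:
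\begin{enumerate}
\item It is collision-free for all $N$ and all routes of bounded speed and acceleration.
\item For independent stationary routes of bounded density, it has an explicit invariant law. Almost surely every agent advances at a positive long-run rate. The steady-state mean of that rate is at least $1-e\phi/2$ at area fraction $\phi$.
\item If in addition $\phi$ is below a threshold independent of $N$, steady-state detours and accelerations have moments of all orders bounded independently of $N$. The threshold we obtain is very small.
\end{enumerate}
Collision avoidance itself also survives an inconsistent start and one unidentified non-interacting agent.

Several ingredients are borrowed. The slow-down rule satisfies the balance condition of insensitive queueing networks \cite{whittle,bonald}, and a related condition appears for self-propelled particles in \cite{tailleur}. Treating bodies as points through a transformation is the idea of \cite{loizou}. We sort crowds by scale in the spirit of \cite{gacs}, and use the tree estimates of cluster expansions \cite{brydges}.

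Section~\ref{sec:clocks} reviews the matrix-forest theorem and defines the slow-down rule. Section~\ref{sec:main} gives the controller and the main results. Section~\ref{sec:ex} works out two examples.

\medskip\noindent
{\bf Notation:} $\D$ is the set of $Z=(Z_1,\dots,Z_N)$ with distinct $Z_j\in\R^2$, and $d_{jk}=\|Z_j-Z_k\|$. For a function $w\ge0$ of distance, $\|w\|_1=\int_{\R^2}w(\|x\|)\,dx$. For a graph $F$, $w_F$ is the product of $w(d_{jk})$ over its edges. Also, $x_+=\max\{x,0\}$.

\section{Rooted Forests and Balanced Clocks}\label{sec:clocks}
\noindent
Lengths are measured in agent diameters. Let
\[
\psi(d)=\frac{(1-2d)_+^3}{2d},\qquad \|\psi\|_1=\frac{\pi}{8}.
\]
For $W\subset\{1,\dots,N\}$ define
\[
\Lap_W=\sum_{j<k,\ j,k\in W}\psi(d_{jk})\,v_{jk}v_{jk}^T,\qquad
\rho_W=\det(I+\Lap_W),
\]
where $v_{jk}$ is the difference of the $j$th and $k$th unit vectors of $\R^N$. We drop the subscript for the full set and write $\rho_{-i}$ when only $i$ is removed.

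A \emph{rooted forest} on $W$ is an acyclic graph with vertex set $W$ and one marked vertex in each component. The matrix-forest theorem \cite{chebotarev} states that
\begin{equation}\label{forest}
\rho_W=\sum_{F\text{ rooted forest on }W}\psi_F .
\end{equation}
In particular $1\le\rho_W\le\rho_{W'}$ for $W\subset W'$.

\begin{definition}
({\em Balanced clocks}) The clock rate of agent $i$ at $Z\in\D$ is $\sigma_i(Z)=\rho_{-i}(Z)/\rho(Z)$.
\end{definition}

Call the components of the graph $\{jk:d_{jk}\le1/2\}$ \emph{knots}, and let $\kappa_i$ be the size of the knot of $i$. The determinants factor over knots. So $\sigma_i$ depends only on the knot of $i$, and equals $1$ if $\kappa_i=1$.

\begin{lemma}\label{lem:clock}
The rates are $C^2$ on $\D$ and satisfy the following:
\begin{enumerate}
\item $0<\sigma_i\le\min\{1,4d_{ij}\}$ for all $j\ne i$.
\item If $\|\dot Z_j\|\le\sigma_j$ for all $j$, then $|\dot\sigma_i|\le48\kappa_i^2\sigma_i$.
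\item Let $\zeta_j:\R\to\R^2$ be $C^1$ with $\|\zeta_j'\|\le1$, and put $\zeta(s)=(\zeta_1(s_1),\dots,\zeta_N(s_N))$. The flow $\varphi_t$ of
\begin{equation}\label{clock}
\dot s_j=\sigma_j(\zeta(s)),\qquad j=1,\dots,N,
\end{equation}
is complete on $\{s:\zeta(s)\in\D\}$ and preserves the measure $\rho(\zeta(s))\,ds$.
\end{enumerate}
\end{lemma}

\pf Smoothness holds because $\psi$ is $C^2$ for $d>0$.

\noindent{\bf Part 1} -- A rooted forest without $i$ can be extended by making $i$ an isolated root, or a leaf attached to $j$. Hence $\rho\ge(1+\psi(d_{ij}))\rho_{-i}$. Since $x+(1-x)_+^3\ge1/2$ for $x\ge0$, we have $1+\psi(d)\ge1/(4d)$.

\noindent{\bf Part 2} -- By Part 1, $|\dot d_{jk}|\le8d_{jk}$. Also $d|\psi'(d)|\le\psi(d)+3$, so $\psi_{jk}=\psi(d_{jk})$ satisfies $|\dot\psi_{jk}|\le8(\psi_{jk}+3)$. For $j,k\in W$, the inequality $\Lap_W\succeq\psi_{jk}v_{jk}v_{jk}^T$ gives
\[
0\le\frac{\partial\log\rho_W}{\partial\psi_{jk}}
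=v_{jk}^T(I+\Lap_W)^{-1}v_{jk}\le\frac{2}{1+2\psi_{jk}}.
\]
Each pair thus contributes at most $48$ to $|\frac{d}{dt}\log\rho_W|$. Apply this to the knot of $i$, with and without $i$.

\noindent{\bf Part 3} -- The field is $C^1$ and bounded, and $|\dot d_{jk}|\le8d_{jk}$ keeps the points distinct for all finite times. The product $\rho\sigma_j=\rho_{-j}$ does not depend on $s_j$. Therefore $\sum_j\partial(\rho\sigma_j)/\partial s_j=0$, and Liouville's theorem applies. \done

\begin{lemma}\label{lem:tree}
Let the $Z_j$ be independent, with densities $p_j$ such that $\sum_jp_j\le\nu$. For integrable $w\ge0$ and any $i,k$,
\[
\sum_{W\ni i,\ |W|=k}\ \sum_{T\text{ tree on }W}\E\,w_T
\le\frac1k\,(e\nu\|w\|_1)^{k-1}.
\]
\end{lemma}

\pf List the other members of $W$ in all $(k-1)!$ orders. For each of the $k^{k-2}$ trees on $k$ numbered vertices, sum over the labels of the $k-1$ vertices other than $i$. This replaces each of their densities by at most $\nu$. Integrating from the leaves toward $i$ gives the bound $k^{k-2}(\nu\|w\|_1)^{k-1}/(k-1)!$. Finally $k^{k-1}/(k-1)!\le e^{k-1}$, by induction from $(1+1/k)^k\le e$. \done

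\section{Persistent Traffic with No Communication}\label{sec:main}
\noindent
As in \cite{sj}, the agents are discs, here of diameter $1$, with
\[
\ddot X_i=u_i,\qquad X_i\in\R^2,\quad i=1,\dots,N.
\]
Every agent measures $X$ and $\dot X$. Agent $i$ alone knows its \emph{route} $\gamma_i:\R\to\R^2$, the motion it would perform in an empty plane. Routes are $C^2$, with $\|\gamma_i'\|\le1$ (a choice of time unit) and $\|\gamma_i''\|\le\bar a$. They may cross in any way.

Fix a filter time constant $\tau\in(0,1/5]$. The \emph{smoothed route} is
\[
\zeta_i(s)=\int_0^\infty e^{-x}\gamma_i(s-\tau x)\,dx .
\]
It satisfies
\begin{equation}\label{zeta}
\tau\zeta_i'=\gamma_i-\zeta_i,\qquad\|\zeta_i'\|\le1,\qquad\|\zeta_i''\|\le2/\tau .
\end{equation}
Fix also a smooth nonincreasing cutoff $\chi$, equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. The letter $c$ denotes positive constants that depend only on $\tau$ and $\chi$.

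We first define the offsets that turn distinct points into disjoint discs. A ghost with a close neighbor pushes the surrounding points outward. The push has to fade with distance, which compresses the surroundings. To keep the total compression small, ghosts in larger crowds use longer ranges. Set
\[
R=1+5\tau,\qquad L_q=\frac{8R}{\tau}\,4^q,\qquad q=0,1,\dots,
\]
and, for $Z\in\D$,
\begin{equation}\label{weights}
\begin{aligned}
\alpha_j^0&=1-\prod_{k\ne j}\Big[1-\chi\Big(1+\frac{d_{jk}-R}{\tau}\Big)\Big],\\
S_j^q&=\sum_{k=1}^N\alpha_k^q\,\chi\big(d_{jk}/(4L_q)\big),\\
\beta_j^q&=\alpha_j^q\,\chi\big(S_j^q/2^{q+1}\big),\qquad
\alpha_j^{q+1}=\alpha_j^q-\beta_j^q .
\end{aligned}
\end{equation}
All $\alpha_j^q$ and $\beta_j^q$ lie in $[0,1]$. Call ghost $j$ \emph{$q$-active} if $\alpha_j^q>0$, and call every ghost $(-1)$-active. Directly from (\ref{weights}):

\smallskip\noindent
{\bf (A)} For $q\ge0$, a $q$-active ghost is $(q-1)$-active, and more than $2^q$ ghosts that are $(q-1)$-active (itself included) lie within $2L_q$ of it.
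\smallskip

\noindent
Thus the recursion ends once $2^q\ge N$, and $\sum_q\beta_j^q=\alpha_j^0$. Let $g_q(x)=\chi(\|x\|/L_q)\,x/\|x\|$ and $g_q(0)=0$. The offset of agent $i$ is $C_i(Z)=f(Z_i)$, where
\begin{equation}\label{offset}
f(x)=\frac R2\sum_{q\ge0}\sum_{k=1}^N\beta_k^q\,g_q(x-Z_k).
\end{equation}
The offsets are smooth on $\D$. We measure the crowding near $i$ by $Q_i$, the largest $q\ge0$ for which a $q$-active ghost lies within $2L_q$ of $Z_i$. If there is none, $Q_i=0$. Note that $2^{Q_i}\le N$.

Let $\mathrm{sat}:\R^2\to\R^2$ be a smooth radial map that is the identity on the unit disc, has norm at most $2$, and has bounded derivative. As a guard against agents that do not cooperate, we use a standard short-range potential \cite{khatib},
\[
V(X)=\sum_{j<k}\frac{(1+\tau-\|X_j-X_k\|)_+^3}{\|X_j-X_k\|-1}.
\]

\noindent
{\bf Balanced predictor-corrector} (run by agent $i$): Keep a clock $s_i$ and a private copy of $Z\in\D$, updated by
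\begin{equation}\label{est}
\begin{aligned}
\dot Z_j&=\sigma_j(Z)\,\mathrm{sat}\Big(\frac{X_j-Z_j-C_j(Z)}{\tau}\Big),\quad j=1,\dots,N,\\
\dot s_i&=\sigma_i(Z).
\end{aligned}
\end{equation}
With $Y_i=\gamma_i(s_i)+C_i(Z)$ and gains $l_0,l_1>0$, apply
\begin{equation}\label{control}
u_i=\ddot Y_i-l_1(\dot X_i-\dot Y_i)-l_0(X_i-Y_i)-\nabla_iV(X).
\end{equation}

The derivatives of $Y_i$ are computed by the chain rule from (\ref{est}). They are continuous functions of $(s_i,Z,X,\dot X)$, so no acceleration is measured and there is no algebraic loop. The law commutes with relabeling, translation, rotation and reflection.

A start is \emph{consistent} if every copy of $Z$ equals $\zeta(s)\in\D$, and $X=Y$, $\dot X=\dot Y$. For example, suppose that at time $0$ the agents are following their routes, are at least $1+8\tau$ apart, and have $\zeta_j''=0$. Then each obtains a consistent copy from its own measurements by setting $Z=X-\tau\dot X$.

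\begin{theorem}\label{thm:safe}
If all agents run (\ref{est}), (\ref{control}) from a consistent start, then for all $t\ge0$:
\begin{enumerate}
\item The solution exists and is unique, $X=Y$, every copy of $Z$ equals $\zeta(s)$, and $s$ solves (\ref{clock}). Moreover $\|X_i-X_j\|\ge1+\tau$ for $i\ne j$.
\item Whenever the points $\gamma_j(s_j)$ are pairwise at least $1+8\tau$ apart, $X_i=\gamma_i(s_i)$ and $\dot s_i=1$ for all $i$.
\item The detour and the acceleration satisfy
\[
\|X_i-\gamma_i(s_i)\|\le2^{Q_i+3},\qquad
\|u_i\|\le\bar a+e^{c(Q_i+1)^2}.
\]
\end{enumerate}
\end{theorem}

\pf {\bf Part 1} -- For every $x\in\R^2$ and every $q$,
\begin{equation}\label{load}
\sum_{k:\ \|x-Z_k\|<2L_q}\beta_k^q\le2^{q+2}.
\end{equation}
Indeed, if a term $\beta_j^q$ of this sum is positive, then $S_j^q<2^{q+2}$. All ghosts in the sum lie within $4L_q$ of $Z_j$, so the sum is at most $S_j^q$.

Fix $Z\in\D$ and $i\ne j$. Let $n=(Z_i-Z_j)/d_{ij}$ and $\eta(y)=n^Tf(Z_j+yn)$ for $0\le y\le d_{ij}$. Away from the origin, the Jacobian of $g_q$ is symmetric, is at least $-(2/L_q)I$, and vanishes for $\|x\|\ge2L_q$. So, away from the ghosts, (\ref{load}) gives
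\[
\eta'\ge-\sum_{q\ge0}\frac{R\,2^{q+2}}{L_q}=-\tau .
\]
At a ghost on the segment, $\eta$ can only jump upward. The jumps at the two ends are $R\alpha_j^0/2$ and $R\alpha_i^0/2$. Hence
\[
n^T(Z_i+C_i-Z_j-C_j)\ge(1-\tau)d_{ij}+\tfrac R2(\alpha_i^0+\alpha_j^0).
\]
If $d_{ij}\le R$, then $\alpha_i^0=\alpha_j^0=1$ and the right side is at least $R$. Otherwise it is at least $(1-\tau)R\ge1+3\tau$. In both cases
\begin{equation}\label{sep}
\|Z_i+C_i-Z_j-C_j\|\ge1+3\tau .
\end{equation}

Now let $s$ solve (\ref{clock}), and put $Z=\zeta(s)$ and $X=Y$. By (\ref{zeta}), $X_j-Z_j-C_j=\tau\zeta_j'(s_j)$ has norm at most $\tau$. The saturation is therefore inactive and (\ref{est}) holds. By (\ref{sep}), $\|X_i-X_j\|\ge1+\tau$, so $\nabla V=0$ and (\ref{control}) holds. This solution is unique, because the closed loop is locally Lipschitz in the variables $X-Y$, $\dot X-\dot Y$, $s$ and the copies of $Z$.

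\noindent{\bf Part 2} -- The ghosts are then at least $R+\tau$ apart, so all $\alpha_j^0=0$ and all $\sigma_j=1$.

\noindent{\bf Part 3} -- Fix an instant and write $Q=Q_i$. Only levels $q\le Q$ contribute to $C_i$. Since $R\le2$, (\ref{load}) gives $\|C_i\|\le2^{Q+3}$.

Wherever $\chi$ equals $0$ or $1$, all its derivatives vanish. By induction, a weight $\alpha_j^q$ that vanishes does so with all its derivatives. So $\dot C_i$ and $\ddot C_i$ also involve only terms with $q\le Q$ and $d_{ij}<2L_q$. By (\ref{weights}), $\beta_j^q$ and its derivatives involve only ghosts within $R+\tau+\sum_{p\le q}8L_p\le11L_q$ of $Z_j$. All relevant ghosts thus lie in the disc $\Omega$ of radius $13L_Q$ about $Z_i$.

We claim that $\alpha^q=1$ throughout any knot with at least $2^{q+1}$ members. This is clear for $q=0$. Suppose it holds for $q$, and take a knot with at least $2^{q+2}$ members. By connectedness, each member $j$ has at least $2^{q+2}$ members within distance $2^{q+1}\le4L_q$. Then $S_j^q\ge2^{q+2}$ and $\alpha_j^{q+1}=1$, which proves the claim.

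No ghost in $\Omega$ is $(Q+2)$-active, since $13L_Q<2L_{Q+2}$. Each therefore lies in a knot of size less than $\kappa=2^{Q+3}$. Covering $\Omega$ by sets of diameter $1/2$ shows that it holds at most $M=c\,32^Q$ ghosts. By Lemma~\ref{lem:clock} and (\ref{zeta}), they satisfy
\begin{equation}\label{ghostacc}
\|\dot Z_j\|\le\sigma_j,\quad\|\ddot Z_j\|\le c\kappa^2\sigma_j,\quad
\sigma_j\le\min\{1,4d_{jk}\}.
\end{equation}

Call a quantity \emph{$b$-regular} if its first two time derivatives at this instant are bounded by $b$ and $b^2$. By (\ref{ghostacc}), $d_{jk}$ and $(Z_j-Z_k)/d_{jk}$ are $c\kappa$-regular for ghosts in $\Omega$, however small $d_{jk}$ is. A sum or product of $m$ $b$-regular quantities of norm at most $1$ is $mb$-regular. Each composition with $\chi$ in (\ref{weights}) and (\ref{offset}) multiplies $b$ by at most $c$.

Hence the relevant $\alpha_j^0$ are $cM\kappa$-regular, each level costs a further factor $cM$, and $C_i$ is $(Q+1)(cM)^{Q+3}\kappa$-regular. The bound on
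$u_i=\sigma_i^2\gamma_i''+\dot\sigma_i\gamma_i'+\ddot C_i$ follows. \done

Theorem~\ref{thm:safe} leaves open whether the clocks keep advancing. We answer this for random traffic.

\medskip\noindent
{\bf Traffic assumption}: Under a law $\Pp$, the routes $\omega=(\gamma_1,\dots,\gamma_N)$ are independent, and each is a stationary process. The points $\zeta_j(0)$ have densities $p_j$ with $\sum_jp_j\le\nu$ everywhere. We call $\phi=\pi\nu/4$ the \emph{area fraction}.
\medskip

The routes need not be identically distributed, Markov or mixing. One may, for instance, take arbitrary periodic tours with independent uniform phases, and translate them by independent vectors uniform on a region of area $N/\nu$.

Start consistently with $s(0)=0$. Let $T_s$ shift route $j$ by $s_j$ for each $j$, and put $\Theta_t\omega=T_{s(t)}\omega$. This is a flow, and the ghosts, positions, velocities and inputs at time $t$ are fixed functions of $\Theta_t\omega$. We regard $\rho$, $\sigma_i$ and $Q_i$ as random variables evaluated at $\zeta(0)$. Our main result follows.

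\begin{theorem}\label{thm:main}
Let all agents run (\ref{est}), (\ref{control}) from a consistent start, under the traffic assumption.
\begin{enumerate}
\item For every $\phi$, $\Xi=\E\rho$ is finite and the law $d\Pp_*=\Xi^{-1}\rho\,d\Pp$ is invariant under $\Theta_t$. In this steady state the ghosts have density
\[
\Xi^{-1}\det(I+\Lap(Z))\prod_jp_j(Z_j).
\]
\item Almost surely, under both $\Pp$ and $\Pp_*$, every rate $\bar\sigma_i=\lim_{t\to\infty}s_i(t)/t$ exists and is positive. Moreover,
\begin{equation}\label{speed}
\E_*\bar\sigma_i=\frac{\E\rho_{-i}}{\E\rho}\ge1-\frac e2\,\phi .
\end{equation}
\item If $\phi\le1/10$, then with $\Pp$-probability at least $1-e^{-\phi N}$,
\[
\frac1N\sum_i\bar\sigma_i\ge1-12\phi .
\]
\item There is $\phi_0>0$ such that, if $\phi\le\phi_0$, then for all $i$, $t\ge0$, $x\ge0$ and $p\ge1$,
\begin{align*}
\Pp_*\big(\|X_i(t)-\gamma_i(s_i(t))\|>x\big)&\le c\,2^{-x/8},\\
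\big(\E_*\|u_i(t)\|^p\big)^{1/p}&\le\bar a+c_p .
\end{align*}
Here $\phi_0$ and $c$ depend only on $\tau$ and $\chi$, and $c_p$ depends only on these and $p$.
\end{enumerate}
\end{theorem}

\pf {\bf Part 1} -- Finiteness follows from (\ref{forest}), independence and Lemma~\ref{lem:tree}. Since the routes are independent and stationary, every $T_s$, $s\in\R^N$, preserves $\Pp$. Also $\Theta_tT_s\omega=T_{\varphi_t(s)}\omega$, where $\varphi_t$ is the flow (\ref{clock}) for the routes $\omega$. For $t\ge0$ it maps its domain in $[0,n]^N$ into $[0,n+t]^N$.

For measurable $0\le J\le1$, Lemma~\ref{lem:clock} then gives
\begin{align*}
n^N\E[\rho\cdot J\circ\Theta_t]
&=\E\int_{[0,n]^N}\rho(T_s\omega)\,J(T_{\varphi_t(s)}\omega)\,ds\\
&\le\E\int_{[0,n+t]^N}\rho(T_s\omega)\,J(T_s\omega)\,ds\\
&=(n+t)^N\E[\rho J].
\end{align*}
Letting $n\to\infty$ yields $\E_*[J\circ\Theta_t]\le\E_*J$. The same inequality for $1-J$ gives equality.

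\noindent{\bf Part 2} -- We have $s_i(t)=\int_0^t\sigma_i(\Theta_y\omega)\,dy$. By Birkhoff's ergodic theorem, $s_i(t)/t$ converges $\Pp_*$-almost surely to the conditional expectation of $\sigma_i$ given the invariant events. This is positive because $\sigma_i>0$, and its mean is $\E_*\sigma_i=\E\rho_{-i}/\Xi$. The two laws have the same null sets.

Group the forests in (\ref{forest}) by the vertex set $W$ of the tree containing $i$. That tree has $|W|$ possible roots. Independence, $\rho_{W^c}\le\rho_{-i}$ and Lemma~\ref{lem:tree} give
\begin{equation}\label{ratio}
\begin{aligned}
\E\rho&=\sum_{W\ni i}|W|\sum_{T\text{ tree on }W}\E\psi_T\;\E\rho_{W^c}\\
&\le\E\rho_{-i}\sum_{k\ge1}(e\nu\|\psi\|_1)^{k-1}.
\end{aligned}
\end{equation}
Since $\nu\|\psi\|_1=\phi/2$, this proves (\ref{speed}) when $e\phi/2<1$. Otherwise the bound is trivial.

\noindent{\bf Part 3} -- Given $Z$, draw a rooted forest $F$ with probability $\psi_F/\rho$. Then $\sigma_i$ is the probability that $i$ is isolated. So $G=\frac12\sum_i(1-\sigma_i)$ is at most the expected number of edges. By Jensen's inequality and (\ref{forest}) with weights $e\psi$,
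\[
\rho\,e^{G}\le\det(I+e\Lap).
\]
Let $\bar G=\frac12\sum_i(1-\bar\sigma_i)$. Using $\rho\ge1$ and then the conditional Jensen inequality,
\[
\E e^{\bar G}\le\Xi\,\E_*e^{\bar G}\le\Xi\,\E_*e^{G}\le\E\det(I+e\Lap).
\]
Apply (\ref{ratio}) with weights $e\psi$, removing one agent at a time. The last expectation is at most $(1-e^2\phi/2)^{-N}$, which is at most $e^{5\phi N}$ for $\phi\le1/10$. Markov's inequality gives $\Pp(\bar G>6\phi N)\le e^{-\phi N}$.

\noindent{\bf Part 4} -- By Part 1 and item 3 of Theorem~\ref{thm:safe}, it suffices to prove
\begin{equation}\label{tail}
\Pp_*(Q_i\ge q)\le c\,2^{-2^q},\qquad q\ge1 .
\end{equation}
Indeed, a detour larger than $x$ forces $2^{Q_i}>x/8$, and $\sum_qe^{cp(q+1)^2}2^{-2^q}$ converges for every $p$.

We first show that a large $Q_i$ forces a large tree whose edges are mostly short. Let $H_n$ be the graph joining two ghosts if, for some $0\le m\le n$, both are $(m-1)$-active and they lie within $2L_m$ of each other. By (A), the $H_m$-component of an $m$-active ghost has more than $2^m$ members.

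Suppose $Q_i=n\ge q$. Choose an $n$-active ghost $j$ within $2L_n$ of $Z_i$, and let $U$ be its $H_n$-component. Then $|U|>2^n$. Build a spanning tree of $U$ by taking as many edges as possible from $H_0$, then from $H_1$, and so on.

At stage $m\ge1$, the new edges join $H_{m-1}$-components that each have more than $2^{m-1}$ members. They create no cycle, so there are at most $2^{1-m}|U|$ of them. This count is also valid for $m=0$. The tree therefore satisfies
\[
\sum_{\text{edges}}\log(1+d)\le A|U|,\qquad
A=\sum_{m\ge0}2^{1-m}\log(1+2L_m),
\]
and $A$ is finite. If $i\notin U$, attach it to $j$. This adds at most $\log(1+2L_n)\le A2^n\le A|U|$ to the sum. Put $w(d)=(1+d)^{-3}$, so that $\|w\|_1=\pi$. We have found a set $U\ni i$ and a tree $T$ on it with
\begin{equation}\label{witness}
|U|\ge2^q,\qquad w_T\ge e^{-6A|U|}.
\end{equation}

Next we bound the steady-state probability of such a tree. Take any rooted forest $F$ on all the agents, and let $W$ be the union of its components that meet $U$. The restriction $F|_W$ can be completed to a tree $T'$ on $W$ using edges of $T$. Since $w\le1$ and $|W|\ge|U|$, (\ref{witness}) gives
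\[
\psi_F\le e^{6A|W|}\,\psi_{F|_{W^c}}\,\psi_{F|_W}\,w_{T'\setminus F}.
\]
Sum over $F$, and enlarge the sum to all possible $W$ and $T'$. Given $T'$, the forest $F|_W$ is a subset of its edges together with one of at most $2^{|W|}$ root sets. On the event $Q_i\ge q$ we obtain
\[
\rho\le\sum_{W\ni i,\ |W|\ge2^q}(2e^{6A})^{|W|}\rho_{W^c}
\sum_{T'\text{ tree on }W}(\psi+w)_{T'} .
\]
Under $\Pp$, the factor $\rho_{W^c}$ is independent of the inner sum and has mean at most $\Xi$. Also $\nu\|\psi+w\|_1=9\phi/2$. By Lemma~\ref{lem:tree},
\[
\Pp_*(Q_i\ge q)\le2e^{6A}\sum_{k\ge2^q}\big(9e^{6A+1}\phi\big)^{k-1}.
\]
For $\phi\le\phi_0=e^{-6A-1}/18$ this is at most $8e^{6A}2^{-2^q}$. This proves (\ref{tail}) and the theorem. \done

\begin{remark}
The exact mean rate in (\ref{speed}) depends on the routes only through the densities $p_j$, not on their speeds or directions. Items 1--3 remain valid for any smooth offsets satisfying (\ref{sep}). The specific choice (\ref{offset}) serves item 4. Its ranges are long, and $\phi_0$ is far too small for design purposes. Some density restriction is unavoidable there: if the routes fill a large disc at area fraction above $1$, the agents cannot fit near it.
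\end{remark}

We now turn to the other situation considered in \cite{sj}, in which an agent ignores the rest while they assume that it cooperates.

\begin{proposition}\label{prop:rogue}
Suppose at most one agent does not run (\ref{est}), (\ref{control}), and that its acceleration is bounded on bounded time intervals. Let the others start with arbitrary clocks and arbitrary, possibly different, copies $Z\in\D$. If all distances $\|X_i-X_j\|$ exceed $1$ initially, the solution exists and they exceed $1$ for all $t\ge0$.
\end{proposition}

\pf Work on a bounded interval of existence. Here the constant $K$ may depend on the interval and on all the data. In each copy $\|\dot Z_j\|\le2\sigma_j$, so $|\dot d_{jk}|\le16d_{jk}$ and the copy stays in a compact subset of $\D$. Thus $Y_i$ and $\dot Y_i$ are bounded, and $\|\ddot Y_i\|\le K(1+\|\dot X\|)$.

Let $\xi$ collect the positions of the cooperating agents relative to the non-interacting one, or relative to the origin if there is none. Then $V$ is a function of $\xi$, and
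\[
\|\ddot\xi+\nabla V\|\le K(1+\|\xi\|+\|\dot\xi\|).
\]
So $\mathcal E=1+V+\frac12\|\xi\|^2+\frac12\|\dot\xi\|^2$ satisfies $\dot{\mathcal E}\le K\mathcal E$ and stays bounded. This excludes both contact and finite escape. \done

Proposition~\ref{prop:rogue} concerns safety only. It gives no bound on delay, even if the non-interacting agent stands still.

\section{Examples}\label{sec:ex}
\noindent
Both examples are analytical.

\begin{example}[Two Agents Passing]
Take straight routes with $\zeta_1(s)-\zeta_2(s)=(vs,b)$, where $v>0$, and equal initial clocks. Both rates equal $1/(1+2\psi)$, so a complete encounter costs each agent the time
\[
2\int_{\R}\psi\big(\sqrt{v^2s^2+b^2}\,\big)\,ds .
\]
This is zero for $|b|\ge1/2$ and grows like $(2/v)\log(1/|b|)$ as $b\to0$. For $b=0$ the agents never pass. Such exceptions cannot be removed: any reflection-symmetric controller with unique solutions keeps an exactly head-on pair on its line.
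\end{example}

\begin{example}[Four Agents under PCCA]\label{ex:pcca}
We show that, for every sufficiently small sampling time $\Delta t$, the controller of \cite{sj} gridlocks from an open set of states. The notation is local to this example. Let $u_0=-k_p(X-G)-k_d\dot X\in\R^8$ with $k_p,k_d>0$, and let $E_i$ project onto the coordinates of agent $i$.

Under PCCA, agent $i$ holds an estimate $\hat w^i$ with $E_i\hat w^i=0$. It projects $y^i=E_iu_0+\hat w^i$ onto $\{z:a+Bz\ge0\}$, obtaining $z^i$. The rows of $a+Bz$ are the values of $\ddot h+l_1\dot h+l_0h$ at acceleration $z$, for $h=\|X_j-X_k\|^2-1$. The input $u=\sum_iE_iz^i$ is held for one sample, and $\hat w^i$ is replaced by $\hat w^i+u-z^i$.

Take the rhombus $X^*_{1,2}=(\pm\frac12,0)$, $X^*_{3,4}=(0,\pm\frac{\sqrt3}2)$. Let $M$ be the Laplacian, acting on each coordinate, with weight $1.07$ on the pair $12$ and $0.01$ on the four sides. The goals $G=X^*-MX^*$ are $(\mp0.58,0)$ and $(0,\pm0.49\sqrt3)$. They are more than $1$ apart, and agents 1 and 2 must swap.

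The state $X=X^*$, $\dot X=0$, $y^i=u_0$, in which all estimates are correct, is a fixed point. Five constraints are active there, with independent gradients and positive multipliers. Keep only these rows. Nearby, $z^i=Py^i-B^+a$, where $B^+$ is the pseudoinverse and $P(X)$ is the orthogonal projector onto the rigid motions $\ker B$. We use the $40$ coordinates $X$, $\dot X$ and $\hat w^i-\hat w^1$, $i=2,3,4$.

In the linearized map, the $15$ quantities $(I-P)(\delta\hat w^i-\delta\hat w^1)$ are conserved. Set them to zero. The nine quantities $P(\delta\hat w^i-\delta\hat w^1)$ are reset at each step to $-P(E_i-E_1)\delta u_0$. So nine eigenvalues tend to $0$ with $\Delta t$. The other $16$ are $1+\mu\Delta t+o(\Delta t)$, where $\mu$ runs over the eigenvalues of the continuous system with the reset values imposed.

Those values give $\delta\hat w^i=(D-PE_i)\delta u_0$, where $D=\sum_jE_jPE_j$. Differentiating the identity $P(X)MX=0$ gives $(\delta P)u_0=k_pPM\delta X$. Hence $\eta=B\delta X$ obeys the stable equation $\ddot\eta+l_1\dot\eta+l_0\eta=0$, and on $\eta=\dot\eta=0$,
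\[
\delta\ddot X=-k_dPD\,\delta\dot X-k_pP(D-M)\,\delta X .
\]
For a rigid motion with translation $b$ and rotation $\theta$, direct calculation gives
\[
\delta X^TD\,\delta X\ge\|b\|^2+\tfrac98\theta^2,\qquad
\delta X^TM\,\delta X=1.11\,\theta^2 .
\]
Damping and stiffness are thus symmetric and positive definite. For small $\Delta t$, all $25$ of these eigenvalues lie inside the unit circle.

Finally, the $25$ equations $\dot X=0$, $h=0$, $Py^i=0$ define fixed points. Solutions of their linearization are fixed vectors of the linearized map, and these span at most $15$ dimensions. So the equations have full rank and define a $15$-dimensional manifold of fixed points, which is a center manifold. When the remaining spectrum is inside the unit circle, stability on a center manifold implies stability, and nearby orbits approach orbits on it \cite[Sec.~2.8]{carr}. All nearby states therefore converge to a gridlock.
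\end{example}

\section{Conclusions}
\noindent
We combined the predictor-corrector idea of Santillo and Jankovic with a balanced slow-down rule. For independent stationary routes of bounded density in the open plane, with exact measurements and a consistent start, the resulting traffic is collision-free and has an explicit steady state. Gridlock has probability zero, and the mean loss of speed is bounded in terms of density alone. At small density the same is true of the moments of detour and acceleration. Limited sensing, noise, hard actuator limits, walls, and progress among non-interacting agents are not covered.

\end{document}
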